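# A short proof of the Bahadur–Kiefer approximation for generalized quantile processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the Bahadur–Kiefer approximation for generalized quantile processes of Polonik (1997, Theorem 4.2). A telescoping inequality replaces the theory of weighted empirical processes and makes several hypotheses unnecessary. On trimmed intervals the theorem is proved without further assumptions. On the whole unit interval the printed statement is false, as two examples show. There it is proved without further assumptions outside a vanishing neighbourhood of 0, and down to 0 under endpoint conditions on which the original proof also relies. The same argument gives rates of convergence for minimum volume sets under margin and entropy conditions.

*Keywords:* Bahadur–Kiefer approximation; Generalized quantile process; Csörgő–Révész condition; Minimum volume sets; Modulus of continuity

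## 1. Introduction

The subject of this paper is the approximation of the generalized quantile process of Einmahl and Mason (1992) by an empirical process. Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with distribution $F$. Write $F_n$ for the empirical distribution and $\nu_n=n^{1/2}(F_n-F)$. Given a class $\mathbb C$ of measurable sets and a function $\lambda:\mathbb C\to\mathbb R$, put, for $0<\alpha<1$,

$$V(\alpha)=\inf\{\lambda(C):C\in\mathbb C,\ F(C)\ge\alpha\},\qquad V_n(\alpha)=\inf\{\lambda(C):C\in\mathbb C,\ F_n(C)\ge\alpha\}.\tag{1.1}$$

Minimizing sets are denoted by $Q(\alpha)$ and $Q_n(\alpha)$. When $\lambda$ is Lebesgue measure, Leb, they are minimum volume (MV) sets. With $v=V'$, the generalized quantile process and its Bahadur–Kiefer remainder are

$$q_n(\alpha)=n^{1/2}\,\frac{V_n(\alpha)-V(\alpha)}{v(\alpha)},\qquad \Delta_n(\alpha)=q_n(\alpha)+\nu_n(Q(\alpha)).\tag{1.2}$$

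The main theorem of Polonik (1997), his Theorem 4.2, bounds $\sup|\Delta_n|$ by the rate of the modulus of continuity of $\nu_n$. His rates for MV-sets, for the volume process and for tests of multimodality are deduced from it. His proof divides $(0,1)$ into five regions. It uses the bounds of Alexander (1985) for weighted empirical processes on Vapnik–Chervonenkis (VC) classes, and several results of Einmahl and Mason. We know of no other proof in this generality.

The proof below needs no probability beyond Chebyshev's inequality and the Borel–Cantelli lemma. Following Einmahl and Mason, we pass to the probability scale by setting

$$U_n(\alpha)=\sup\{t\in(0,1):V(t)\le V_n(\alpha)\},\qquad\sup\emptyset=0.\tag{1.3}$$

Let $x=U_n(\alpha)-\alpha$ and $m=\min(\alpha,1-\alpha)$. Let $e$ be the supremum norm of $F_n-F$ on $\mathbb C$, and $w$ its local oscillation, defined in Section 2. Walking from $\alpha$ to the nearer endpoint in steps of length $e$ gives the second of the two bounds

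$$|x|\le e,\qquad |x|\le(2+m/e)\,w .$$

The nonlinearity of $V$ contributes an error of order $\min(|x|,x^2/m)$, and the two bounds show that this minimum is at most $3w$. Thus the oscillation, which the theorem assumes to be small, already controls the tails. This observation is the source of the simplification.

The other ingredients have precedents. Bounding the remainder on the probability scale by an oscillation is classical; see Kiefer (1970), Stute (1982) and Einmahl (1996). Ahidar-Coutrix (2026) does so pathwise for directional quantiles, and returns to the quantile scale on trimmed intervals. Our Lemma 4.1 is a version of that argument and of Polonik's Lemma 7.1. Our Lemma 4.2 is Lemma 3.3 of Einmahl and Mason, with a direct proof. The tail condition on $v$ and the way it is integrated come from Csörgő and Révész (1978).

Section 2 states the theorem and explains why the printed version must be corrected at $\alpha=0$. Section 3 treats MV-sets. All proofs are in Section 4.

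## 2. Bahadur–Kiefer approximations

Write $d_F(C,C')=F(C\triangle C')$, $e_n=\sup_{C\in\mathbb C}|F_n(C)-F(C)|$ and

$$\omega_n(\delta)=\sup\{|\nu_n(C)-\nu_n(C')|:\ C,C'\in\mathbb C,\ d_F(C,C')\le\delta\}.$$

The symbol $O_{P^*}$ refers to outer probability. We use the following assumptions.

**(B1)** $e_n\to0$ in outer probability.

**(B2)** For each $\alpha\in(0,1)$, minimizers $Q(\alpha)$ and $Q_n(\alpha)$ exist, and $F(Q(\alpha))=\alpha$.

**(B3)** $V$ is differentiable on $(0,1)$ with $v>0$.

Any choice of such minimizers is allowed. Put $D_n(t)=(F_n-F)(Q(t))$ for $0<t<1$, and $D_n(0)=D_n(1)=0$.

Let $A\subset(0,1)$ be nonempty and $\varepsilon>0$. Let $J\subset[0,1]$ contain all points of $[0,1]$ within distance $\varepsilon$ of $A$. Put $\rho_n=\sup_{\alpha\in A}d_F(Q_n(\alpha),Q(\alpha))$. Define $w_n$ as the smallest number such that

$$\begin{aligned}|D_n(s)-D_n(t)|&\le w_n&&\text{for }s,t\in J,\ |s-t|\le e_n,\\ |(F_n-F)(Q_n(\alpha))-D_n(\alpha)|&\le w_n&&\text{for }\alpha\in A.\end{aligned}$$

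Clearly $w_n\le2e_n$. Two further conditions concern the lower endpoint.

**(L1)** $\inf_\alpha V_n(\alpha)\ge V(0+)$ with inner probability tending to one.

**(L2)** $\displaystyle\sup_{0<\alpha\le1/2}\frac{(V(\alpha)-V_n(\alpha))^+}{\alpha\,v(\alpha)}=O_{P^*}(1)$.

**Theorem 2.1.** *Assume (B1)–(B3). Let $0\le\eta<1/2$, $A\subset(\eta,1-\eta)$ and $J=[\eta-\varepsilon,1-\eta+\varepsilon]\cap[0,1]$. Suppose that one of the following holds.*

*Part I: $v$ is Lipschitz on $J\cap(0,1)$, and $\inf_{\eta<\alpha<1-\eta}v(\alpha)>0$.*

*Part II: $\eta=0$, $v$ is differentiable with*

$$\alpha(1-\alpha)|v'(\alpha)|\le c\,v(\alpha),\qquad0<\alpha<1,\tag{2.1}$$

*$v$ is nondecreasing near 1, and either* (a) *$0<v(0+)<\infty$, or* (b) *$v$ is nonincreasing near 0 with $v(0+)=\infty$.*

*If $\eta=0$ assume (L1), and in case II(b) assume also (L2). Then*

$$\sup_{\alpha\in A}|\Delta_n(\alpha)|=O_{P^*}(1)\,n^{1/2}w_n.\tag{2.2}$$

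*In particular, if $e_n=O_{P^*}(h(n))$, then*

$$\sup_{\alpha\in A}|\Delta_n(\alpha)|=O_{P^*}(n^{1/2}h(n)).\tag{2.3}$$

*If moreover $Q$ is $d_F$-Lipschitz on $J\cap(0,1)$, $h(n)=O(\delta_n)$, $\rho_n=O_{P^*}(\delta_n)$, and $\omega_n(K\delta_n)=O_{P^*}(g_n)$ for every $K>0$, then $w_n=O_{P^*}(n^{-1/2}g_n)$ and*

$$\sup_{\alpha\in A}|\Delta_n(\alpha)|=O_{P^*}(g_n).\tag{2.4}$$

*Without (L1) and (L2), the conclusions hold with the suprema restricted to $\alpha\ge8w_n$.*

**Remark.** For $A=(\eta,1-\eta)$ and $g_n=g(\delta_n)$, (2.3) and (2.4) are Polonik's (4.3a) and (4.3b). The assumption on $\omega_n$ is his condition (vii) as it is used in his proof, where the modulus is evaluated at constant multiples of $\delta_n$. We do not need his bounded density, the uniqueness of $Q(\alpha)$, the semicontinuity of $\lambda$, the VC property of $\{Q(\alpha)\}$, or any relation between $n^{1/2}g_n$ and $\log n$.

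*Discussion of the endpoint conditions.* Neither (L1) nor (L2) appears in the printed theorem, but its proof relies on both.

Condition (L1) is implicit in writing $V_n(\alpha)-V(\alpha)$ as an integral of $v$, as in Polonik's (7.18). It holds whenever $V$ is continuous at 0, with $V(0)=\inf_{\mathbb C}\lambda$. It also holds for classical quantiles.

Condition (L2) is needed only if $v$ is unbounded at 0. Integrating (2.1) gives

$$v(s)\le(2\alpha/s)^c\,v(\alpha),\qquad 0<s\le\alpha\le1/2.$$

Integrating once more, we see that (L2) follows from (L1) if $c<1$. For any $c$, it follows from

$$\sup_{0<\alpha\le1/2}\alpha/U_n(\alpha)=O_{P^*}(1).\tag{2.5}$$

For classical quantiles, (2.5) is the linear bound of Daniels (1945). Polonik asserts it in general in his (7.21). However, $U_n(1/n)=0$ if $\mathbb C$ contains the singletons and $\lambda$ is minimal on them. The next result shows that neither endpoint condition can be omitted.

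**Proposition 2.2.** *There are two examples with $\eta=0$ and $h(n)=n^{-1/2}$ which satisfy all the hypotheses for (4.3a) in Part II of Polonik's Theorem 4.2, but in which $\sup_{0<\alpha<1}|\Delta_n(\alpha)|$ is not $O_{P^*}(1)$. The first belongs to case II(a). The second belongs to case II(b) and satisfies (L1).*

## 3. Rates of convergence for minimum volume sets

Let $\lambda=\mathrm{Leb}$ and let $F$ have a density $f\le M$. Let $A\subset(0,1)$, and let $J$ be its closed $\varepsilon$-neighbourhood in $[0,1]$. We assume that the sets $Q(t)$ are level sets and satisfy a margin condition.

**(B4)** For $t\in J\cap(0,1)$ we have $Q(t)=\{f\ge\mu_t\}$ with $\mu_t>0$. For some $\kappa>0$ and $0<\gamma\le1$,

$$F\{|f-\mu_\alpha|<y\}\le\kappa y^\gamma\qquad\text{for all }\alpha\in A,\ y>0.$$

Put $\theta=\gamma/(1+\gamma)$ and $\mathcal G_s=\{(1_C-1_{C'})/2:\ C,C'\in\mathbb C,\ d_F(C,C')\le s\}$. We call a VC-class *measurable* if each $\mathcal G_s$ and its class of squares are $F$-measurable in the sense of van der Vaart and Wellner (2011).

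**Theorem 3.1.** *Assume (B1), (B2) and (B4). On the event $\{e_n<\varepsilon\}$,*

$$\rho_n\le3e_n+(2\kappa+4M)\,w_n^\theta.\tag{3.1}$$

*Moreover, $\rho_n=O_{P^*}(\delta_n)$ and $n^{1/2}w_n=O_{P^*}(g_n)$ in each of the following cases.*

(a) *$\mathbb C$ is a measurable VC-class, $\delta_n=(n^{-1}\log n)^{\gamma/(2+\gamma)}$ and $g_n=(\delta_n\log n)^{1/2}$.*

(b) *For some $0<r<1$, $\mathbb C$ is covered by $\exp(O(u^{-r}))$ brackets of $F$-measure at most $u$ as $u\to0$, and $\delta_n=n^{-\gamma/(2+(1+r)\gamma)}$, $g_n=\delta_n^{(1-r)/2}$.*

(c) *$e_n=O_{P^*}(h(n))$, $\delta_n=h(n)^\theta$ and $g_n=n^{1/2}h(n)$.*

*If in addition $J=[0,1]$ and (B3) and (2.1) hold, then in each case $\sup_{\alpha\in A}|\Delta_n(\alpha)|=O_{P^*}(g_n)$.*

**Remark.** Cases (a) and (b) give the rates of Polonik's Theorems 3.1 and 4.1, with a different measurability convention in (a). His arbitrarily small loss in the exponent becomes a logarithm in (a) and disappears in (b). His rates for $r=1$ and $r>1$ follow from (c) with the bounds $h(n)=n^{-1/2}\log n$ and $h(n)=n^{-1/(1+r)}$ of Alexander (1984). At a fixed level, under further geometric assumptions, Berthet and Einmahl (2020) obtain the limit law at rate $n^{-1/3}$.

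## 4. Proofs

We drop the index $n$ from $e_n$, $w_n$ and $D_n$, and write $U=U_n(\alpha)$ and $x=U-\alpha$. The letter $K$ denotes constants. By (B1) we may work on the event that $e$ is smaller than any fixed positive number; in particular, $e<\varepsilon$.

Since $n(D(t)+t)$ is an integer, $D$ changes by at least $1/(2n)$ between any two points at distance $1/(2n)$. Using this first at 0 and then at a point of $A$ gives

$$e\ge\frac1{2n},\qquad w\ge\frac1{2n}.\tag{4.1}$$

**Lemma 4.1.** *Assume (B2), let $V$ be continuous and strictly increasing on $J\cap(0,1)$, and let $e<\varepsilon$. For $\alpha\in A$,*

$$-\min\{e,\,w+D(\alpha)\}\le F(Q_n(\alpha))-\alpha\le x\le\min\{e,\,w-D(\alpha)\}.\tag{4.2}$$

*In particular, $|x|\le e$ and $|x+D(\alpha)|\le w$. If $0<U<1$, then $V(U)=V_n(\alpha)$. If the segment between $\alpha$ and $\beta$ lies in $J$, then*

$$|x|\le|D(\beta)|+\Big(2+\frac{|\alpha-\beta|}{e}\Big)w.\tag{4.3}$$

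**Proof.** The first inequality in (4.2) follows from $F_n(Q_n(\alpha))\ge\alpha$ and the definitions of $e$ and $w$. The second holds because $V(t)\le\lambda(Q_n(\alpha))=V_n(\alpha)$ whenever $0<t<F(Q_n(\alpha))$.

For the third, put $t=\alpha+\min\{e,w-D(\alpha)\}$, so that $|t-\alpha|\le e$. We have $t>0$. This is clear if $\alpha>e$; otherwise $0\in J$ and $D(\alpha)=D(\alpha)-D(0)\le w$, so $t\ge\alpha$. If $t\ge1$ there is nothing to prove. If $t<1$, then $t$ is interior to $J$ and

$$F_n(Q(t))=t+D(t)\ge t+\max\{-e,\,D(\alpha)-w\}=\alpha .$$

Hence $V_n(\alpha)\le V(t)$, and strict monotonicity gives $U\le t$.

If $0<U<1$, then $U$ is interior to $J$, and $V(U)=V_n(\alpha)$ by continuity.

Finally, cut the segment between $\alpha$ and $\beta$ into at most $1+|\alpha-\beta|/e$ pieces of length at most $e$. Across each piece $D$ changes by at most $w$. Together with $|x|\le|D(\alpha)|+w$, this gives (4.3). □

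**Lemma 4.2.** *Under (B2) and (B3), $\sup_{0<\alpha<1}(1-\alpha)/(1-U_n(\alpha))$ is almost surely finite and is $O_{P^*}(1)$.*

**Proof.** For $j\ge1$ let $p_j=2^{-j}$ and $Y_j=1-F_n(Q(1-p_j))$. Then $nY_j$ is binomial with parameters $n$ and $p_j$. The bound $P(Y_j>0)\le np_j$ and Chebyshev's inequality give, for $K>0$,

$$\sum_jP\{Y_j>(K+1)p_j\}\le\frac1K\sum_j\min\Big\{Knp_j,\frac1{Knp_j}\Big\}\le\frac4K .$$

Suppose that none of these events occurs. Given $\alpha$, take the least $j$ with $(K+1)p_j\le1-\alpha$. Then $F_n(Q(1-p_j))\ge\alpha$, so $V_n(\alpha)\le V(1-p_j)$. Therefore $1-U\ge p_j>(1-\alpha)/(2K+2)$. □

**Proof of Theorem 2.1.** Let $\alpha\in A$. All bounds below are uniform in $\alpha$.

By Lemma 4.2, $U<1$. If $\eta>0$, we take $e<\eta$, and then $U>0$. If $\eta=0$ and $U=0$, then $V_n(\alpha)=V(0+)$ by (1.3) and (L1). Thus in all cases $V_n(\alpha)-V(\alpha)=x\bar v$, where $\bar v$ is the mean of $v$ between $\alpha$ and $U$ (with $\bar v=v(\alpha)$ if $x=0$). Consequently,

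$$n^{-1/2}\Delta_n(\alpha)=x+D(\alpha)+R,\qquad R=x\Big(\frac{\bar v}{v(\alpha)}-1\Big).$$

Since $|x+D(\alpha)|\le w$, for (2.2) it suffices to show that $|R|\le O_{P^*}(1)\,w$.

*Part I.* Here $|R|\le Kx^2$. Multiply (4.3), with $\beta=1/2$, by $|x|$ and use $|x|\le e\le1$:

$$x^2\le|x|\,|D(\tfrac12)|+\tfrac52w\le\tfrac12x^2+\tfrac12D(\tfrac12)^2+\tfrac52w .$$

By (4.1), it follows that $x^2\le\big(2nD(\tfrac12)^2+5\big)w$. This suffices, because $nD(\tfrac12)^2$ has expectation $1/4$.

*Part II.* Let $m=\min(\alpha,1-\alpha)$. Taking for $\beta$ the endpoint of $[0,1]$ nearer to $\alpha$, we get from (4.3)

$$|x|\le(2+m/e)\,w.\tag{4.4}$$

Suppose first that $|x|\le m/2$. For $s$ between $\alpha$ and $U$ we have $s(1-s)\ge m/4$. Hence (2.1) gives $|\log(v(s)/v(\alpha))|\le4c|x|/m\le2c$, and so

$$|R|\le K\frac{x^2}{m}\le K\Big(\frac{2|x|}{m}+\frac{|x|}{e}\Big)w\le2Kw .$$

Suppose now that $|x|>m/2$. Then $m<2e$, so $|x|\le4w$ by (4.4). It remains to show that $\bar v/v(\alpha)=O_{P^*}(1)$. Both $\alpha$ and $U$ lie within $3e$ of the same endpoint, where the assumptions on $v$ apply.

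- Near 1, if $U<\alpha$, then $\bar v\le v(\alpha)$. If $U>\alpha$, integrating $(\log v)'(s)\le2c/(1-s)$ gives $\bar v/v(\alpha)\le((1-\alpha)/(1-U))^{2c}$, and Lemma 4.2 applies.
- Near 0 in case (a), $v$ is bounded above and away from zero.
- Near 0 in case (b), if $U>\alpha$, then $\bar v\le v(\alpha)$. If $U<\alpha$, then $\bar v\le2(V(\alpha)-V_n(\alpha))/\alpha$, and (L2) applies.

This proves (2.2).

*The rates.* Since $w\le2e$, (2.3) follows. Now let $Q$ have Lipschitz constant $L$. Then almost surely

$$n^{1/2}w\le\omega_n(\max\{Le,\rho_n\}).\tag{4.5}$$

This is immediate from the definition of $w$, except for increments of $D$ involving 0 or 1. These are limits of interior increments. Indeed, by the Borel–Cantelli lemma, for all large $j$ none of $X_1,\dots,X_n$ lies in $Q(2^{-j})$ or outside $Q(1-2^{-j})$. So $D(2^{-j})$ and $D(1-2^{-j})$ tend to 0.

The argument of $\omega_n$ in (4.5) is $O_{P^*}(\delta_n)$, and $\omega_n$ is monotone. Hence $n^{1/2}w=O_{P^*}(g_n)$, which gives (2.4).

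Finally, (L1) and (L2) were used only when $\eta=0$ and $U<\alpha/2$. In that case $\alpha<2|x|\le2e$, so (4.3) with $\beta=0$ gives $|x|\le4w$ and $\alpha<8w$. This proves the last assertion. □

**Proof of Proposition 2.2.** Let $F$ have density $2(1-y)$ on $[0,1]$, with distribution function $G$. Let $\mathbb C$ consist of the closed subintervals of $[0,1]$, singletons included. For a strictly increasing function $W$ on $[0,1]$, continuous on $(0,1]$, put

$$\lambda(C)=W(G(\mathrm{Leb}\,C)).$$

Then $\lambda$ is lower semicontinuous for $d_F$, and the sets $Q_n(\alpha)$ exist. The unique minimizers $Q(\alpha)=[0,G^{-1}(\alpha)]$ are nested and have mass $\alpha$. The class $\mathbb C$ is Glivenko–Cantelli, with $e_n=O_{P^*}(n^{-1/2})$. So only the hypotheses on $v$ remain to be checked.

We have $V=W$ on $(0,1)$ and $V_n(1/n)=W(0)$. Therefore

$$|q_n(1/n)|=n^{1/2}\,\frac{W(1/n)-W(0)}{W'(1/n)}.$$

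The variance of $\nu_n(Q(1/n))$ is at most $1/n$, so it suffices to make this deterministic sequence unbounded.

For the first example take $W(t)=t+t^2$ for $t>0$, and $W(0)=-1$. Then $v(t)=1+2t$ belongs to case II(a), and $|q_n(1/n)|\ge n^{1/2}/2$ for $n\ge2$.

For the second, let $a_k=2^{-8^k}$ and

$$W(t)=t^2+\sum_{k\ge1}2^{-k}\frac{t}{t+a_k},\qquad v(t)=2t+\sum_{k\ge1}2^{-k}\frac{a_k}{(t+a_k)^2}.$$

Here $W$ is continuous at 0, so (L1) holds, and $v(0+)=\infty$. Also

$$v'(t)=2-2\sum_{k\ge1}2^{-k}\frac{a_k}{(t+a_k)^3}.$$

Hence $t|v'(t)|\le2v(t)$, $v'<0$ on $(0,a_1]$, and $v'>0$ on $[1/2,1)$. So we are in case II(b).

Take $n=a_k^{-4}$ and $t=1/n$, so that $a_{k+1}=t^2$. The term with index $k+1$ gives $W(t)\ge2^{-k-2}$. Splitting the series for $v$ after index $k$ gives $v(t)\le2t+a_k^{-1}+1\le2/a_k$. Therefore $|q_n(1/n)|\ge2^{-k-3}/a_k\to\infty$. □

**Proof of Theorem 3.1.** For $s<t$ in $J\cap(0,1)$ we have $\mu_t\le f<\mu_s$ on $Q(t)\setminus Q(s)$. Hence

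$$(t-s)/\mu_s\le V(t)-V(s)\le(t-s)/\mu_t,\tag{4.6}$$

and Lemma 4.1 applies. Fix $\alpha\in A$ and put $C=Q_n(\alpha)$. By (4.2),

$$|F(C)-\alpha|\le e,\qquad |U-\alpha|\le e,\qquad U-F(C)\le2w.$$

If $U\in\{0,1\}$, the first two bounds give $d_F(C,Q(\alpha))\le3e$. Otherwise $C$ and $Q(U)$ have the same volume, so

$$\int_{C\triangle Q(U)}|f-\mu_U|\,d\mathrm{Leb}=F(Q(U))-F(C)\le2w .$$

Let $B=C\setminus Q(\alpha)$ if $U\le\alpha$, and $B=Q(\alpha)\setminus C$ if $U>\alpha$. In both cases $B\subset C\triangle Q(U)$, and $|f-\mu_\alpha|\le|f-\mu_U|$ on $B$. As in Polonik's Lemma 3.2, split $B$ according to whether $|f-\mu_\alpha|<y$. This gives

$$F(B)\le\kappa y^\gamma+2Mw/y .$$

Since $d_F(C,Q(\alpha))\le2F(B)+|F(C)-\alpha|$, the choice $y=w^{1/(1+\gamma)}$ proves (3.1). Case (c) follows from $w\le2e$ and $e\le1$.

For (a) and (b) we use the following maximal inequality. Let $\mathcal G$ be a class of measurable functions with $|g|\le1$ and $\int g^2\,dF<\sigma^2<1$ for all $g\in\mathcal G$. Then

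$$E^*\sup_{g\in\mathcal G}\Big|\int g\,d\nu_n\Big|\le K\,I(\sigma)\Big(1+\frac{I(\sigma)}{\sigma^2n^{1/2}}\Big),\qquad I(\sigma)=\int_0^\sigma(1+\log N(u))^{1/2}\,du .$$

Here $N$ may be the $L_2(F)$-bracketing number (van der Vaart and Wellner, 1996, Lemma 3.4.2). It may also be the uniform $L_2$-covering number, provided that $\mathcal G$ and its class of squares are $F$-measurable (van der Vaart and Wellner, 2011, Theorem 2.1).

Apply this to $\mathcal G_s$ with $\sigma^2=s/2$ and $n^{-1/2}\le s\le1$. In case (a) the uniform covering numbers are polynomial, and we get $E^*\omega_n(s)\le K(s\log n)^{1/2}$. In case (b) we get $E^*\omega_n(s)\le Ks^{(1-r)/2}$. Both bounds extend to $s>1$, where $\omega_n(s)=\omega_n(1)$. The inequality also gives $E^*\omega_n(1)\le K$, whence $e=O_{P^*}(n^{-1/2})$.

We finish with the usual dyadic argument. For large $n$, in both cases,

$$\delta_n\ge n^{-1/2},\qquad(n^{-1/2}g_n)^\theta=\delta_n,\qquad E^*\omega_n(2^j\delta_n)\le K2^{j/2}g_n\quad(j\ge0).$$

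Hence $Z_n=g_n^{-1}\sum_{j\ge0}2^{-j}\omega_n(2^j\delta_n)$ is $O_{P^*}(1)$. Put $z_n=\max\{1,e/\delta_n,\rho_n/\delta_n\}$. The sets $Q(t)$, $t\in J\cap(0,1)$, are nested, so (4.5) holds with $L=1$. Choosing $j$ with $z_n\le2^j<2z_n$ gives

$$n^{1/2}w\le2z_nZ_ng_n .$$

Insert this in (3.1) and divide by $\delta_nz_n^\theta$ to obtain

$$z_n^{1-\theta}\le1+3e/\delta_n+KZ_n^\theta=O_{P^*}(1).$$

Thus $\rho_n=O_{P^*}(\delta_n)$ and $n^{1/2}w=O_{P^*}(g_n)$.

For the last assertion, let $J=[0,1]$. By (4.6), $v$ is nondecreasing and $v\ge1/M$, so we are in case II(a). Also $0\le V(t)\le t/\mu_t\to0$ as $t\to0$, so (L1) holds. The assertion now follows from (2.2). □
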